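# Doubly Exponential Periods in One-Counter Limit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct weighted limit games on one-counter arenas with unit weights whose optimal values and optimal first moves depend on the initial counter value with a doubly exponential period. We also show that it is coNExpTime-hard to check the optimality of a positional strategy that only tests the counter for zero. For games with positive weights, we prove matching upper bounds on the period of the values and on the complexity of this check.

## 1 Introduction

In reactive synthesis, a controller is obtained as a strategy in a game against its environment. If the specification asks for something good to happen again and again, a natural measure of quality is the largest cost incurred between two such events. Murano, Rubin, and Zimmermann [13] formalize this by weighted limit games. On finite arenas, they compute in polynomial time a finite-state strategy that is optimal from every vertex, using weighted reachability games as a subroutine.

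They also observe that one-counter arenas already separate winning from winning with a finite value, and they suggest saturation methods for infinite arenas. Such methods describe the solution for all configurations at once by a finite automaton, and they do yield optimal strategies in pushdown reachability games [2]. This raises the question of how the optimal value of a limit game can depend on the counter.

We answer this question for positive weights. Counter updates are always in $\{-1,0,1\}$.

1. There are games of size polynomial in $n$ whose value from counter value $h$ is $5h+8$, except at the positive multiples of a number $N\ge 2^{2^n}$, where it is $5h+7$. Every optimal strategy has to recognize these multiples in its first move, and no finite-state strategy is optimal.
2. It is coNExpTime-hard to decide whether a given strategy is optimal, even if it is positional and only tests the counter for zero. Deciding whether an optimal finite-state strategy exists is coNExpTime-hard as well.
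3. For arbitrary positive weights, the value is ultimately linear in the counter, with at most doubly exponential threshold and period. Checking the optimality of strategies as in Item 2 is in coNExpTime, and hence coNExpTime-complete.

The lower bounds hold for unit weights, a fixed specification, and a counter that is never incremented. For comparison, one-counter parity games are solvable in polynomial space [16], and reachability games with positive weights have only singly exponential periods (Remark 1). Thus, passing from reachability to recurrence costs a polynomial on finite arenas, but an exponential in the period on one-counter arenas.

The lower bounds are our main contribution. The difficulty is that polynomially many states have to test the counter against exponentially many moduli during a single descent. We achieve this by making the costs of different states oscillate exponentially often, with a wavelength proportional to the initial counter value. The standard techniques we use are credited in Section 5.

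## 2 Definitions

We write $\|\cdot\|$ for the maximum norm. Adding a number to a vector adds it to every coordinate. A quantity is *exponential* if it is bounded by $2^{\mathrm{poly}}$ in the size of the input, and *doubly exponential* if it is bounded by $2^{2^{\mathrm{poly}}}$.

**One-Counter Arenas.** A one-counter system has finitely many colored states, each owned by Player 0 or Player 1. Its transitions have the form $(p,d,p')$ with $d\in\{-1,0,1\}$ and carry a weight in $\mathbb N$, given in binary. They are divided into zero transitions, which satisfy $d\ge0$, and nonzero transitions. Every state has a transition of each sort.

The induced arena has vertices $(p,h)$, where $h\in\mathbb N$ is the *height*. A transition leads from $(p,h)$ to $(p',h+d)$, with zero transitions used exactly if $h=0$. In a *countdown arena*, no transition has $d=1$.

**Limit Games.** A game consists of such an arena and a deterministic finite automaton (DFA) over the colors. Its size is the length of their description. We cut a play $v_0v_1\cdots$ at every $j$ such that the DFA accepts the colors of $v_0\cdots v_j$. The *segments* of the play are the prefix up to the first cut, which may have no edges, and the infixes between consecutive cuts. As in [13], the value of a play is the supremum of the weights of its segments, or $\infty$ if there are only finitely many cuts.

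**Strategies.** For a strategy $\sigma$ of Player 0, let $\mathrm{val}(\sigma,v)$ be the supremum of the values of the plays from $v$ consistent with $\sigma$. Let $\mathrm{val}(v)=\min_\sigma \mathrm{val}(\sigma,v)$. A strategy is *optimal* if it attains this minimum for every $v$.

A strategy is *finite-state* if it is implemented with finitely many memory states. Its initialization, update, and next-move functions may depend on the current vertex arbitrarily. A strategy is *simple* if it fixes one zero transition and one nonzero transition for each state of Player 0.

**Ultimately Linear Functions.** A function $f\colon\mathbb N\to\mathbb N\cup\{\infty\}$ is *ultimately linear* with threshold $H$ and period $P\ge 1$ if, for every $h\ge H$, the sequence $f(h),f(h+P),f(h+2P),\dots$ is an arithmetic progression or constantly $\infty$.

## 3 Lower Bounds for One-Counter Limit Games

**Theorem 1.** *The following holds for countdown arenas with unit weights and a fixed DFA.*

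1. *For every $n\ge3$ there are a game of size polynomial in $n$, a state $p$ of Player 0, and a number $N\ge2^{2^n}$ such that*
$$\mathrm{val}(p,h)=\begin{cases}5h+7&\text{if } h\in\{N,2N,3N,\dots\},\\ 5h+8&\text{otherwise.}\end{cases}$$
*There is a transition that every optimal strategy takes as its first move from $(p,h)$ exactly in the first case. No finite-state strategy is optimal.*
2. *It is coNExpTime-hard to decide whether a given simple strategy is optimal, and to decide whether there is an optimal finite-state strategy.*

In Item 1, every period of the value function is a multiple of $N$. Moreover, a finite automaton that reads $h$ in unary and recognizes when to take the transition needs at least $N$ states, even if it is nondeterministic.

The following example shows the feature of limit games that we exploit.

**Example 1.** Suppose Player 0 has to descend from height $h$ to height $0$ at unit cost, and may cause one cut on the way. It is optimal to cut near $h/2$. So, minimizing the maximum of two segments singles out a height proportional to the initial one.

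In Subsection 3.1, we show what can be computed from a vector proportional to such a height. In Subsection 3.2, we turn this computation into a game.

### 3.1 Checking Congruences with Min-Max Programs

A *congruence system* of order $n\ge 1$ consists of moduli $m_i\in\{1,\dots,2^n\}$ and sets $R_i\subseteq\{0,\dots,m_i-1\}$ for $0\le i<2^n$. It is given by Boolean circuits that compute $m_i$ from $i$ and decide $r\in R_i$ from $(i,r)$. Its set of solutions is
$$\mathrm{Sol}=\{L\ge1\mid L \bmod m_i\in R_i\text{ for all } i\}.$$

A *program* is a sequence of instructions of the forms $x_i\leftarrow\min(x_j,x_k)$, $x_i\leftarrow\max(x_j,x_k)$, and $x_i\leftarrow x_j+a$, with $a\in\mathbb Z$ in binary. It defines a monotone map $\Pi$ on register vectors that commutes with adding a number. We abbreviate $\max(u,\min(x,v))$ by $\mathrm{med}(u,x,v)$.

Our program needs a clock whose wavelength scales with its input. Let $\Delta$ be the function of period $4$ with $\Delta(u)=u$ on $[-1,1]$ and $\Delta(u)=2-u$ on $[1,3]$. The *wave* with center $c$, speed $s>0$, quarter period $\delta$, and phase $\varphi$ is
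$$Z(\tau)=c+s\delta\,\Delta(\tau/\delta-\varphi).$$
For $r>1$, its *follower* $Z[r]$ is the wave with the same center and quarter period, speed $s/r$, and phase $\varphi+1-1/r$. The next lemma shows that a follower always moves towards its leader, and that followers allow us to double the frequency.

**Lemma 1.** *Let $Z$ be a wave as above.*

1. *We have $Z\ge Z[r]$ on every closed interval on which $Z[r]$ increases, and $Z\le Z[r]$ on every closed interval on which it decreases.*
2. *Let $X=Z[858]$ and $Y=Z[2][3][11][13]$, and let $\psi$ be the phase of $X$. Then $X+Y=2c$, and $\max(X,Y)$ is the wave with center $c+s\delta/1716$, speed $s/858$, quarter period $\delta/2$, and phase $2\psi+1$.*

*Proof.* 1) The function $\frac1r\Delta(u-1+\frac1r)$ increases linearly on $[-\frac1r,2-\frac1r]$ and agrees with $\Delta$ at both ends. As $\Delta$ is concave there, it lies above this chord. The other intervals follow from $\Delta(u+2)=-\Delta(u)$.

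2) We have $2\cdot3\cdot11\cdot13=858$ and
$$\tfrac12+\tfrac13+\tfrac1{11}+\tfrac1{13}=1+\tfrac1{858}.$$
Hence, $X$ and $Y$ have the same speed and their phases differ by $2$. This gives $X+Y=2c$. The remaining claim follows from $|\Delta(u)|=\frac12+\frac12\Delta(2u-1)$. ∎

**Lemma 2.** *From a congruence system one can compute in polynomial time a program $\Pi$ with distinguished registers $o$ and $z$, an integer vector $\lambda$, and positive integers $\Lambda$ and $B$, such that for all $L\ge0$ and $T=\Lambda L$:*

1. *Register $z$ is never assigned, and $\lambda_z=0$.*
2. *$\Pi(T\lambda)\ge T\lambda-B$.*
3. *If $L\ge1$, then $\Pi^T(T\lambda)_o$ is $0$ for $L\in\mathrm{Sol}$ and $2$ otherwise.*

*Proof.* Let $k=n+4$, $\Lambda=858\cdot2^k$, and $s_0=858^{k+2}\,2^{k+1}$. Let $Z_0=s_0\Delta$, and for $0\le j\le k$ define
$$X_j=Z_j[858],\qquad Y_j=Z_j[2][3][11][13],\qquad Z_{j+1}=\max(X_j,Y_j)\quad(\text{if }j<k).$$
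By Lemma 1, these functions and the intermediate followers are waves, those of level $j$ have quarter period $2^{-j}$, and all phases are multiples of $1/858$. So, all turning points are multiples of $1/\Lambda$. All speeds are integers, and every product of speed and quarter period is a multiple of $1716$. Thus, all centers and all values at $0$ are integers. Let $c$ be the center of $X_k$.

*The clock.* Each of these waves $Z$ gets a register, whose entry in $\lambda$ is $Z(0)-c$. All other entries of $\lambda$ are $0$. For $L\ge1$ and $0\le t\le T$, we maintain that the register of $Z$ holds $T\cdot(Z(t/T)-c)$ after $t$ iterations. To this end, we update the registers in the order of their definition:

- Add $s_0$ to the register of $Z_0$. This is correct, as $Z_0$ is linear on $[0,1]$.
- Update the register $y$ of a follower of speed $s$ by $y\leftarrow\mathrm{med}(y-s,x,y+s)$, where $x$ is the already updated register of its leader. The follower does not turn strictly between $t/T$ and $(t+1)/T$, so this is correct by Lemma 1.1.
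- Update the register of $Z_{j+1}$ by taking the maximum of those of $X_j$ and $Y_j$.

Let $\beta_t=1$ if the register of $X_k$ is positive after iteration $t$, and $\beta_t=0$ otherwise. Call $t\in\{2,\dots,T\}$ a *tick* if $\beta_{t-1}=0$ and $\beta_t=1$. Consecutive ticks are exactly $4\cdot2^{-k}T=3432L$ iterations apart, and there are at least $2^{n+2}-1>2^n$ of them.

*The test.* Consider a machine that reads $\beta_1\cdots\beta_T$ and numbers the ticks $0,1,\dots$. For each $i<2^n$, it counts the iterations between ticks $i$ and $i+1$ modulo $3432m_i$. This yields $L\bmod m_i$, and the machine raises a permanent flag if this residue is not in $R_i$. It needs $O(n)$ bits, all initially $0$, and its transition function has a circuit of polynomial size.

The program evaluates this circuit once per iteration, representing a bit $\beta$ by two registers holding $(\beta,-\beta)$. Negation is $(u,v)\mapsto(v+1,u-1)$, and the conjunction of $(u,v)$ and $(u',v')$ is $(\min(u,u'),\max(v,v'))$. The registers $x$ and $y$ of $X_k$ and $Y_k$ satisfy $y=-x$, so the input bit is $(\mathrm{med}(0,x,1),\mathrm{med}(-1,y,0))$. Constants are obtained from $z$, and scratch registers are reset to $z$ at the end of the program. Let $o$ be the first register of the flag.

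Finally, double $\lambda$ and all constants. This doubles all register contents, so Items 1 and 3 hold. For $L\ge1$, the first iteration changes every register by at most $2s_0$. For $L=0$, it changes every register by at most the sum of the absolute values of the constants. This yields Item 2. ∎

### 3.2 From Programs to Games

Fix the data of Lemma 2. Unroll every instruction $x_i\leftarrow x_j+a$ of $\Pi$ into $x_i\leftarrow x_j+0$ followed by $|a|$ increments or decrements by one. Do the same for the program that adds $\lambda$ to the register vector. After enlarging $B$ and padding with $x_o\leftarrow x_o+0$, we obtain two sequences $\iota_1\cdots\iota_B$ and $\iota'_1\cdots\iota'_B$. In particular, $\|\lambda\|\le B$.

Extend both sequences periodically, and let $D=2\Lambda B$. Only polynomially many different instructions occur, and $\iota_h$ and $\iota'_h$ are computable from $h\bmod D$ in polynomial time. The *operands* of $(i,\iota)$ are the one or two terms $x_j+a$ on the right-hand side of $\iota$ if $\iota$ assigns to $x_i$. Otherwise, the only operand is $x_i+0$.

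We first describe a game with small positive weights, in which some moves of Player 0 are *guarded* by conditions on $h\bmod D$. The symbol $\downarrow$ marks a decrement, and weights are given in parentheses.

| State | Owner | Moves at height $h$ |
|---|---|---|
| $\mathsf{start}$ | 0 | to $\mathsf{walk}$ (1); if $h>0$ and $D$ divides $h$, to $\mathsf{fork}$ (2) |
| $\mathsf{walk}$ | 0 | if $h>0$, $\downarrow$ to $\mathsf{walk}$ (5); if $h=0$, to $\top$ (7) |
| $\mathsf{fork}$ | 1 | to $\mathsf{run}_o$ or $\mathsf{run}_z$ (1) |
| $\mathsf{run}_i$ | 0 | if $h>0$ and $\iota=\iota_h$, to $\mathsf{run}_{i,\iota}$ (2); if $\Lambda B$ divides $h$, to $\mathsf{switch}_i$ (2) |
| $\mathsf{run}_{i,\iota}$ | $*$ | for an operand $x_j+a$ of $(i,\iota)$, $\downarrow$ to $\mathsf{run}_j$ $(4+a)$ |
| $\mathsf{switch}_i$ | 1 | to $\mathsf{load}_i$ or $\mathsf{cut}$ (1) |
| $\mathsf{load}_i$ | 0 | if $h>0$ and $\iota=\iota'_h$, to $\mathsf{load}_{i,\iota}$ (2); if $h=0$, to $\top$ (1) |
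| $\mathsf{load}_{i,\iota}$ | $*$ | for an operand $x_j+a$ of $(i,\iota)$, $\downarrow$ to $\mathsf{load}_j$ $(2+a)$ |
| $\mathsf{cut}$ | 0 | to $\mathsf{drain}$ (1) |
| $\mathsf{drain}$ | 0 | if $h>0$, $\downarrow$ to $\mathsf{drain}$ (10); if $h=0$, to $\top$ (1) |
| $\top$ | 0 | to $\top$ (1) |

The states marked $*$ belong to Player 1 if $\iota$ assigns a maximum to $x_i$, and to Player 0 otherwise. They are never entered at height $0$, where we give them arbitrary moves.

The state $\mathsf{start}$ has color $\mathsf s$. The *accepting* states $\mathsf{cut}$ and $\top$ have color $\mathsf a$, and all others have color $\mathsf n$. The DFA accepts $\mathsf s\{\mathsf a,\mathsf n\}^*\mathsf a$. So, plays from $\mathsf{start}$ are cut at the accepting states, and all other plays have value $\infty$.

**Lemma 3.** *Let $h=DL$ with $L\ge1$. The best value Player 0 can achieve from $(\mathsf{start},h)$ by moving to $\mathsf{fork}$ is $5h+7$ if $L\in\mathrm{Sol}$, and $5h+9$ otherwise.*

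*Proof.* It suffices to determine which of the bounds $b\in\{5h+6,\dots,5h+9\}$ she can meet. If she switches at height $\theta$, then Player 1 can move to $\mathsf{cut}$ and obtain a segment of weight $10\theta+2$. This is at most $b$ exactly if $\theta\le h/2$. In that case, moving to $\mathsf{cut}$ does not help him, as it only shortens the first segment. Hence, we have to compute the optimal weight of reaching $\top$ when Player 0 may switch only at heights $\theta\le h/2$ and Player 1 never moves to $\mathsf{cut}$.

By backward induction, the vector of optimal weights from the states $\mathsf{load}_i$ at height $g$ arises from the one at height $g-1$ by applying $\iota'_g$ and adding $4$. So, switching at a multiple $\theta$ of $\Lambda B$ costs the vector
$$\ell_\theta=4\theta+4+(\theta/B)\lambda.$$
Likewise, the vector $u_g$ of optimal weights from the states $\mathsf{run}_i$ at height $g$ arises from $u_{g-1}$ by applying $\iota_g$, adding $6$, and taking the minimum with $\ell_g$ if switching is allowed. We have $u_0=\ell_0$. Lemma 2.2, monotonicity, and $\|\lambda\|\le B$ give
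$$6\Lambda B+\Pi^\Lambda(\ell_\theta)\ \ge\ \ell_\theta+5\Lambda B\ \ge\ \ell_{\theta+\Lambda B}.$$
By induction, $u_{h/2}=\ell_{h/2}$. With $T=\Lambda L=h/(2B)$, we obtain
$$u_h=3h+\Pi^T(\ell_{h/2})=5h+4+\Pi^T(T\lambda).$$
The moves from $\mathsf{start}$ to $\mathsf{run}_o$ or $\mathsf{run}_z$ add weight $3$. The claim now follows from Items 1 and 3 of Lemma 2. ∎

Moving to $\mathsf{walk}$ yields the value $5h+8$. Therefore,
$$\mathrm{val}(\mathsf{start},h)=\begin{cases}5h+7&\text{if }h\in D\cdot\mathrm{Sol},\\5h+8&\text{otherwise,}\end{cases}\tag{1}$$
and an optimal strategy moves to $\mathsf{fork}$ exactly in the first case.

**Removing guards and weights.** Take a circuit of conjunctions and negations that computes, from the bits of $h\bmod D$, all guards and the bits of $(h+1)\bmod D$. For each gate $g$ and bit $\beta$, add an accepting state $(g,\beta)$, which claims that $g$ has value $\beta$ at the current height. Its moves have weight $1$:

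- At a conjunction, the claim passes to an argument, chosen by Player 1 if $\beta=1$ and by Player 0 if $\beta=0$.
- At a negation, the opposite claim passes to the argument.
- At an input gate and positive height, the counter is decremented and the claim passes to the corresponding bit of $(h+1)\bmod D$.
- At an input gate and height $0$, the play moves to $\top$ if $\beta=0$, and to a nonaccepting sink otherwise.

By induction on the height and the depth of the gate, Player 0 can force $\top$ if the claim is true, and Player 1 can force the nonaccepting sink if it is false.

Every guarded move has weight $2$. Split it by a new state of Player 1, from which he may either continue or enter the claim that the guard holds. If the guard is false, he obtains the value $\infty$. If it is true, entering the claim only ends the current segment early, and all later segments have weight $1$. Finally, subdivide every other move into moves of weight $1$. The result is a countdown game with unit weights, computable in polynomial time, for which (1) and the statement about the first move still hold.

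### 3.3 Proof of Theorem 1

If $\mathrm{Sol}=\emptyset$, then (1) shows that a simple strategy that always moves from $\mathsf{start}$ to $\mathsf{walk}$ is optimal.

If $\mathrm{Sol}\neq\emptyset$, then no finite-state strategy is optimal. To see this, let an optimal strategy play from $(\mathsf{start},h)$ with $h\in D\cdot\mathrm{Sol}$. Let Player 1 choose $\mathsf{run}_z$ and never challenge a guard. If Player 0 switches at height $\theta$, he can choose between segments of weight $6h-2\theta+7$ and $10\theta+2$. To achieve $5h+7$, she must switch exactly at $h/2$.

The set $D\cdot\mathrm{Sol}$ contains an infinite arithmetic progression. So, for large $H$, it has more elements strictly between $H$ and $2H$ than a given finite-state strategy has memory states. Two of the corresponding plays reach $(\mathsf{run}_z,H)$ with the same memory state. They then switch at the same height, which is a contradiction.

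For Item 1, take $m_i=i+1$ and $R_i=\{0\}$. Then $N=D\cdot\mathrm{lcm}(1,\dots,2^n)$ is as required, since $\mathrm{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ [14].

For Item 2, it remains to show that deciding $\mathrm{Sol}\ne\emptyset$ is NExpTime-hard. We reduce from 3-colorability of graphs on $\{0,\dots,2^k-1\}$ whose edges are given by a circuit, which is NExpTime-complete [15].

An odd prime $p$ *represents* the vertex $u$ if $p\equiv2u+1\pmod{2^{k+1}}$. By Linnik's theorem [12], there is a constant $c\in\mathbb N$ such that for all $q\ge2$, every residue class coprime to $q$ contains a prime below $q^c$. So, every vertex has a representative below $2^{c(k+1)}$.

Let $n=2c(k+1)$, and read each $i<2^n$ as a pair $(p,p')$ of numbers below $2^{c(k+1)}$. If these are odd primes representing adjacent vertices, let $m_i=pp'$ and
$$R_i=\{r<m_i\mid (r\bmod p)\not\equiv(r\bmod p')\pmod 3\}.$$
Otherwise, let $m_i=1$ and $R_i=\{0\}$. The circuits are computable in polynomial time, as primality is in P [1].

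A solution $L$ yields a proper coloring: fix one representative $p$ for each vertex, and use the color $(L\bmod p)\bmod3$. Conversely, given a proper coloring, the Chinese remainder theorem provides an $L\ge1$ whose residue modulo each odd prime below $2^{c(k+1)}$ is the color of the represented vertex. This $L$ is a solution. ∎

## 4 Upper Bounds for Positive Weights

From now on, the counter may be incremented and the DFA is part of the input.

**Theorem 2.** *The following holds for one-counter limit games with positive weights.*

1. *For every state $p$, the function $h\mapsto\mathrm{val}(p,h)$ is ultimately linear with doubly exponential threshold and period.*
2. *Deciding whether a given simple strategy is optimal is in coNExpTime.*

We work in the product of the system and the DFA. It has a set $Q$ of $n$ states, and plays are cut exactly at the accepting ones.

For $b\in\mathbb N$, let $x^b_h(q)$ be the least $c\in\{0,\dots,b\}$ such that, from $(q,h)$, Player 0 can ensure infinitely many cuts, weight at most $c$ for the first segment, and weight at most $b$ for all others. If there is no such $c$, let $x^b_h(q)=\infty$. Then $\mathrm{val}(q,h)\le b$ if and only if $x_h^b(q)<\infty$.

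### 4.1 From One Height to the Next

The *exit game* of $q$ starts in $(q,1)$ and stops on reaching height $0$. A segment has *end* $r\in Q$ if it is stopped in $(r,0)$, and end $\bullet$ if it finishes at an accepting vertex of positive height. The *root game* of $q$ starts in $(q,0)$ and never stops, and all its segments have end $\bullet$.

A *budget* $\beta$ consists of maps $\beta_1,\beta_2\colon Q\cup\{\bullet\}\to\mathbb N\cup\{-1\}$ such that $\beta_1(\bullet)\ge0$ and $\beta_2(\bullet)$ is a largest entry. Player 0 wins a play with budget $\beta$ if it stops or has infinitely many cuts, and every segment with end $r$ has weight at most $\beta_1(r)$ if it is the first one, and at most $\beta_2(r)$ otherwise. The next lemma is proven in the appendix.

**Lemma 4.** *There is an exponential $C\ge1$ such that if Player 0 wins an exit or root game with budget $\beta$, then she wins it with budget $\min(\beta,C)$. The winning budgets with entries at most $C$ are computable in exponential time.*

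By the statement about root games, $x^b_0$ is computable in exponential time and equals $x_0^C$ for all $b\ge C$.

Extend vectors by $x(\bullet)=0$. We say that $\beta$ *fits* $x$ if $x(r)+\beta_i(r)\le b$ whenever $\beta_i(r)\ge0$. Define
$$G_b(x)(q)=\min_\beta\ \max\{x(r)+\beta_1(r)\mid \beta_1(r)\ge0\},$$
where $\beta$ ranges over the budgets with entries at most $C$ that fit $x$ and win the exit game of $q$. The minimum of the empty set is $\infty$. The map $G_b$ is monotone, and
$$x^b_{h+1}=G_b(x^b_h).\tag{2}$$
Indeed, split the plays from $(q,h+1)$ at their first visit to height $h$. For $c\le b$, this shows that $x^b_{h+1}(q)\le c$ if and only if Player 0 wins the exit game with $\beta_1(r)=c-x^b_h(r)$ and $\beta_2(r)=b-x^b_h(r)$, where negative entries are read as $-1$. Lemma 4 now gives (2).

Define $G_\omega$ like $G_b$, except that fitting only requires the relevant $x(r)$ to be finite. Let $x^\omega_h=G_\omega^h(x_0^C)$. By induction, the finite entries of $x^\omega_h$ are at most $C(h+1)$, and
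$$x^b_h=x^\omega_h\quad\text{for all }b\ge C(h+1).\tag{3}$$
In particular, finite values at height $h$ are at most $C(h+1)$.

### 4.2 Iterating the Map

A *min-max function* [9] is a map $G\colon\mathbb R^n\to\mathbb R^n$ in which every coordinate is a finite minimum of *clauses*. Each clause is a finite maximum of terms $x(r)+a$ with $a\in\mathbb Z$.

An *$E$-stretch* of a sequence of vectors is either a single step, or a part $x_t,\dots,x_{t+mp}$ with $1\le p\le E$ and $m\le\infty$ whose *samples* $x_t,x_{t+p},x_{t+2p},\dots$ form an arithmetic progression with difference of norm at most $E$. Infinite entries must occur at the same coordinates in all samples, and are otherwise ignored. The next lemma is also proven in the appendix.

**Lemma 5.** *For $n,C\ge1$ there is an $E\le(2C)^{\mathrm{poly}(n)}$ with the following property. If $G$ is a min-max function in $n$ variables with constants in $[-C,C]$ and $x\in\mathbb Z^n$, then $x,G(x),G^2(x),\dots$ is a concatenation of at most $E$ many $E$-stretches. If $\|x\|\le C$, the last one can be chosen to start within $E$ steps.*

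**Lemma 6.** *There are exponential $h_0$, $p_0\ge1$, $b_0\ge C$, and $E\ge p_0$ such that:*

1. *We have $x^b_h\le x^b_{h+p_0}$ for all $b\ge b_0$ and $h\ge h_0$.*
2. *For every $b$, the sequence $(x^b_h)_h$ is a concatenation of at most $E$ many $E$-stretches.*

*Proof.* 1) The set of infinite coordinates of $x^\omega_h$ determines that of $x^\omega_{h+1}$. So, from height $2^n$ on, it is periodic with some period $p\le2^n$. On the finite coordinates, including $\bullet$, the map $G^p_\omega$ is a min-max function with constants at most $pC$. The finite entries of $x^\omega_{2^n}$ are exponential. Hence, Lemma 5 gives exponential $h_0$ and $p_0$ such that $(x^\omega_{h_0+jp_0})_j$ is an arithmetic progression. Its entries are nonnegative, so its difference is nonnegative. Let $b_0=C(h_0+p_0+1)$. The claim follows from (3) and the monotonicity of $G_b$.

2) For $b<b_0$, the sequence takes at most $(b_0+1)^n$ values, so it is ultimately periodic with exponential threshold and period. For $b\ge b_0$, divide the heights from $h_0$ on into blocks of length $p_0$. The *pattern* of a block lists the outcomes of all tests $x^b_h(r)+a\le b$, for $h$ in the block and $0\le a\le C$. By Item 1, each outcome changes at most once from block to block. So, there are only exponentially many maximal runs of blocks with equal patterns.

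Within a run, $G_b^{p_0}$ acts on the finite coordinates as one fixed min-max function with constants at most $p_0C$. Apply Lemma 5 to each run, and cover the remaining heights by single steps. ∎

**Remark 1.** If every accepting state is replaced by an accepting sink, then $x^\omega_h(q)$ is the value of the weighted reachability game. For $i<p_0$, each finite entry of $x^\omega_{h_0+jp_0+i}$ is a minimum of maxima of affine functions of $j$ with exponential integer coefficients. Thus, for positive weights, reachability values are ultimately linear with *exponential* threshold and period.

### 4.3 Proof of Theorem 2

Let $\rho=EC+1$. For fixed $b$, the *type* of a vector $x$ consists of its set of infinite coordinates and of the pairwise differences among its finite entries, $0$, and $b$, clipped to $[-\rho,\rho]$.

Differences clipped at $C+1$ decide all comparisons made by $G_b$. Furthermore, differences of $x$ clipped at $\rho'>C$ determine those of $G_b(x)$ clipped at $\rho'-C$. So, for each $i\le E$ and each $q$, the type determines an expression for $G_b^i(x)(q)$, which is either $\infty$ or of the form $x(r)+a$.

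We traverse the sequence $x_h=x^b_h$ by two kinds of operations.

- A *step* moves from $h$ to $h+1$.
- A *$p$-jump*, for $p\le E$, is applicable if $x_h,x_{h+p},x_{h+2p}$ have the same type and form an arithmetic progression with difference $d$, where $\|d\|\le E$. It moves to $h+mp$, where $m$ is least such that $x_h+md$ has a different type. If there is no such $m$, the jump is infinite.

As $G_b^p$ is affine on each type, a jump satisfies $x_{h+jp}=x_h+jd$ for all $j\le m$. A *scheme* for $b$ is a sequence of applicable operations that starts at height $0$ and ends with an infinite jump.

There is an exponential $J$ such that every $b$ has a scheme of length at most $J$. Inside a stretch from Lemma 6.2, take steps until a sample is reached. Then jump if possible, and otherwise take steps to the next sample. Along an arithmetic progression, every clipped difference is monotone, so the type changes at most $2\rho(n+2)^2$ times. Every finite jump ends with a change of type or leaves the stretch. A jump is inapplicable only within two samples of a change of type or of the end of the stretch. This proves the bound.

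**Item 1.** Let $M=((2E)!)^{J+1}$. Fix $b_1<M$, and run a sequence of at most $J$ operations on $b=b_1+kM$, with $k$ a large unknown. We claim that after $j$ operations, the height and the finite entries are affine functions of $k$ with integer coefficients, and that the coefficient of $k$ is divisible by $((2E)!)^{J+1-j}$.

For large $k$, comparisons between affine functions have fixed outcomes. So, steps preserve the claim. In a jump, $d$ is affine in $k$ and bounded, hence constant. The length $m$ is a minimum of expressions
$$\lfloor(u-u'-\rho)/e\rfloor+1,$$
where $u$ and $u'$ are among the current entries, $0$, and $b$, and $e\in\{1,\dots,2E\}$ is the rate at which they approach each other. As $e$ divides the coefficient of $k$ in $u-u'$, this expression is affine, and the claim is preserved.

Each operation increases the coefficients by at most an exponential factor, so they remain doubly exponential. Hence, there is a doubly exponential $K\ge b_0$, independent of $b_1$ and of the operations, such that all comparisons above and below have fixed outcomes for $k\ge K$. In particular, a scheme for $k=K$ is a scheme for all $k\ge K$.

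Now fix $q$ and a residue class modulo $p_0$, and consider only heights $h\ge h_0$ in this class. For $b\ge b_0$, let $\theta(b)$ be the least such height with $x^b_h(q)=\infty$, or $\infty$ if there is none. The function $\theta$ is nondecreasing, and Lemma 6.1 gives
$$f(h):=\max(\mathrm{val}(q,h),b_0)=\min\{b\ge b_0\mid h<\theta(b)\}.$$
Inside a $p$-jump, the set of infinite coordinates has period $p$. So, a finite $\theta(b)$ lies at most $h_0+Ep_0$ above the start of an operation. The residues of these starting heights modulo $p_0$ do not depend on $k$. Therefore, for $k\ge K$, the function $k\mapsto\theta(b_1+kM)$ is constantly $\infty$, or affine with doubly exponential coefficients. There are two cases.

- Suppose $\theta$ takes the value $\infty$. Then $\theta(KM)=\infty$, and $f$ is constant from the largest finite $\theta(b)$ on. Along the residue class, the vectors $x_h^b$ increase until they become constant. So, every finite $\theta(b)$ is at most $h_0+p_0(nKM+1)$.
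- Suppose $\theta$ is finite everywhere. By monotonicity, its slope in $k$ is the same number $\Theta$ for all $b_1$. Thus $\theta(b+M)=\theta(b)+\Theta$ for all $b\ge KM$. For $h\ge\theta(KM)$, we get $f(h)=\infty$ if $\Theta=0$, and $f(h+\Theta)=f(h)+M$ otherwise.

Multiplying the periods of the $p_0$ residue classes shows that $f$ is ultimately linear with doubly exponential threshold and period. The function $\min(\mathrm{val}(q,\cdot),b_0)$ is determined by the sequences $x^b$ with $b<b_0$. So, it is periodic from height $(b_0+1)^n$ on, with period $((b_0+1)^n)!$. Item 1 follows from $\mathrm{val}=f+\min(\mathrm{val},b_0)-b_0$.

**Item 2.** The values of a simple strategy $\sigma$ are the values of the game in which the other transitions of Player 0 are deleted. If $\sigma$ is not optimal, the values of the two games differ at some vertex. By Item 1, they then differ at a vertex of doubly exponential height $h$. By (3), the smaller value $b$ is at most $C(h+1)$.

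Guess this vertex and $b$ in binary, together with a scheme for $b$ in each game. Executing the schemes takes exponential time. It yields $x^b_h$ in both games, using fewer than $E$ additional steps if $h$ lies inside a jump. Accept if the relevant entry is finite in the original game and infinite in the restricted one. ∎

## 5 Related Work

Weighted limit games and their optimal strategies are due to Murano, Rubin, and Zimmermann [13]. For unit weights, meeting a fixed bound corresponds to the bounded uniform Büchi condition of Chatterjee and Fijalkow [3], who study memory requirements and the existence of bounds on infinite arenas. Carayol and Hague [2] compute optimal strategies for pushdown reachability games. We are not aware of earlier bounds on how the optimal value of a limit game depends on the counter.

Doubly exponential periods are known for countdown games and for simulation on one-counter nets when counter updates are given in binary [10]. With unit updates, simulation is in PSpace, and its frontiers have slopes with polynomially bounded numerators and denominators [8]. Our lower bounds use neither binary updates nor binary weights.

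The closest construction to our clock is that of Fearnley, Ibsen-Jensen, and Savani [6] for one-clock priced timed games. They double the number of linear pieces by taking envelopes of shifted value functions, and they evaluate Boolean formulas by minima and maxima. Their shifts are edge costs, chosen for a fixed time horizon. Here, one game has to work for every horizon, so such shifts are unavailable, and followers replace them.

Encoding assignments by residues goes back to Stockmeyer and Meyer [17]. Our guard gadget is the usual simulation of space-bounded computations by unary alternating automata [11]. In the upper bound, exit games are a weighted form of the summaries used for pushdown games [18, 2], and jumps are a form of loop acceleration (see, e.g., [4]). Confining a sequence to a strip around a line and then deducing periodicity is familiar from the belt theorem [8, 10]. The linear growth of min-max functions is classical [7, 19].

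## 6 Conclusion

For one-counter limit games with positive weights, the optimal value is ultimately linear in the counter with a doubly exponential period, and checking the optimality of a simple strategy is coNExpTime-complete. Both bounds are attained by countdown arenas with unit weights. In particular, any method that describes the optimal first moves by nondeterministic finite automata over the unary counter must produce doubly exponential output.

Two questions remain open. First, our upper bounds use positive weights in Lemma 4. With weight $0$ allowed, Dickson's lemma still provides some constant $C$, so values remain ultimately linear, but we obtain no bound on the period. Second, for the existence of an optimal finite-state strategy we have only shown hardness, and we do not know whether this problem is decidable.

## A Appendix

This appendix contains the two proofs deferred from Section 4.

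### A.1 Proof of Lemma 4

We find an exponential $A\ge2$ such that for all $t\ge1$: if Player 0 wins with $\beta$ and no entry of $\beta$ lies in $(t,At]$, then she wins with $\min(\beta,At)$. A budget has $2n+2$ entries, so one of $t=A^0,\dots,A^{2n+2}$ qualifies. Hence, $C=A^{2n+3}$ suffices.

Call entries at most $t$ *small*. If $\beta_2(\bullet)$ is small, then all entries are, and there is nothing to prove. So, assume it is not.

*Tracking the small entries.* Extend the vertices by a bit that says whether the current segment is the first one, and by a *tracker*. The tracker stores the weight of the current segment if this weight is at most $t$ and the segment began at height at most $t$. Otherwise, it has the value $\mathsf{big}$.

A segment that begins above height $t$ is not the first one, and it needs weight more than $t$ to reach height $0$. Thus, the extended vertices determine whether a finishing segment exceeds a small entry. Redirect such moves to a nonaccepting sink, and all other stopping moves to an accepting sink. From height $H=2t+1$ on, all trackers are $\mathsf{big}$. There, the extended arena has $2n$ vertices per height and is invariant under shifting heights.

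Player 0 can avoid the nonaccepting sink and keep every segment to at most $b=\beta_2(\bullet)$ edges. She can do so positionally (cf. [3]). It suffices to move to a successor that minimizes the number of moves she needs to force an accepting vertex from which she can still meet this requirement. Fix such a strategy.

*Making the strategy periodic.* The *label* of a height $h\ge H$ lists the vertices of that height reachable under the strategy, together with the transitions chosen at them. Consider any sequence of labels that starts with the label of $H$, and in which every adjacent pair occurs in the original sequence. Together with the unchanged heights below $H$, it again describes a strategy that avoids the nonaccepting sink.

A path in the graph described by such a sequence is *silent* if it has no accepting vertex. Originally, no silent path has $b$ edges.

Choose $h>H+b$ and $h'>h+2b$ such that the labels within distance $b$ of $h$ agree with those within distance $b$ of $h'$. Let $S_0$ be the slice of labels from $H$ to $h$, and let $S$ be the slice from $h$ to $h'$. Form $S_0SSS\cdots$, identifying boundary labels. Every window of $b+1$ heights of the new graph occurs in the old one, so no silent path has $b$ edges. In particular, there is no silent cycle, and no silent path crosses a copy of $S$.

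*Shortening the slices.* The *profile* of a slice consists of its two boundary labels, the information whether it has a silent cycle, and the silent reachability relation within the slice between its boundary vertices. There are at most $R=2^{O(n^2)}$ profiles, and the profile of a concatenation is determined by those of its parts. By cutting between prefixes with equal profiles, we replace $S_0$ and $S$ by slices with the same profiles and at most $R+1$ heights.

There is still no silent cycle, and no silent path crosses a copy of $S$. So, every silent path is simple and visits at most $H+2R+1$ heights. As weights are positive, a segment has at most $t+1$ inner vertices whose tracker is not $\mathsf{big}$. If $W$ is the largest weight, every segment therefore has weight at most
$$W\bigl(t+3+2n(2t+2R+2)\bigr)\le At,\qquad\text{where }A=W\bigl(4+2n(2R+4)\bigr).$$
The small entries are respected as well, so the new strategy wins with $\min(\beta,At)$.

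*Computing the winning budgets.* Let the entries of $\beta$ be at most $C$. A *situation* consists of a vertex, the bit from above, and the weight of the current segment, which must be at most $C$. As weights are positive, winning is a safety condition on situations. Decreasing the current weight preserves winning.

So, the winning situations at height $h$ are described by a map $e_h\colon Q\times\{1,2\}\to\{-1,\dots,C\}$ that gives the largest safe weight. Player 0 wins if and only if some infinite sequence of such maps describes a set of situations that contains the initial one, and in which she can stay without exceeding the budget. This is a condition on triples of consecutive maps, and it is the same at all heights $h\ge2$. Hence, it can be decided by searching for a reachable cycle in a graph of exponential size. ∎

### A.2 Proof of Lemma 5

Min-max functions are closed under composition, are monotone, and commute with adding a number. Hence, they are nonexpansive for $\|\cdot\|$. Furthermore, for every $G$ as in the lemma there is a *velocity* $\chi$, whose entries are fractions in $[-C,C]$ with denominator at most $n$, such that
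$$\|G^t(0)-t\chi\|\le2nC\quad\text{for all }t.\tag{4}$$
This is the standard estimate for mean-payoff games [19]. Indeed, $G^t(0)$ is the value of $t$ rounds of the game in which one player picks clauses and the other picks terms. Both have optimal positional strategies for the mean payoff [5], and every play of $t$ rounds decomposes into cycles and at most $n$ further rounds.

Call a number *bounded* if it is at most $(2C)^{\mathrm{poly}(n)}$. Let $G_0$ be $G$ with all constants replaced by $0$. It only copies entries, so there is a $p\le n^n$ such that $y=G_0^p(x)$ is a fixed point of $G_0^p$. Also, $\|G^p(x)-y\|\le pC$. A stretch for $G^p$ yields a stretch, or $p$ single steps, for $G$. So, for the first claim, we may replace $G,x,C$ by $G^p,G^p(x),pC$ and assume
$$G_0(y)=y,\qquad\|x-y\|\le C.$$
We approximate the orbit by a piecewise linear curve, bound its number of pieces, and then return to the exact orbit.

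*Step 1: One linear piece.* Let $y$ be any real fixed point of $G_0$. A *class* is a maximal set of coordinates on which $y$ is constant. Define $G^y$ as follows. In coordinate $q$, keep only the clauses in which the largest $y(r)$ equals $y(q)$, and in these only the terms with $y(r)=y(q)$. Then $G^y$ acts on every class separately. It agrees with $G$ on every vector $u$ for which $y(r)<y(r')$ implies $u(r)+2C\le u(r')$.

Let $\chi$ be the velocity of $G^y$. Let $\tau\in(0,\infty]$ be the first time $s$ at which two coordinates from different classes coincide in $y+s\chi$. Let $g(q)$ be $(4n+2)C$ times the rank of $y(q)$ among the distinct entries of $y$.

For $\kappa>0$ and integers $0\le t\le\kappa\tau$, the vectors $\kappa y+g+(G^y)^t(0)$ satisfy the separation condition above, by (4). So, they form an orbit of $G$. With $D=2n(4n+2)C+2nC$, nonexpansiveness gives
$$\|G^t(\kappa y)-\kappa y-t\chi\|\le D\qquad\text{for }0\le t\le\kappa\tau.\tag{5}$$

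We draw two consequences. First, $G$ moves $\kappa y+t\chi$ by at most $2D+C$ whenever $t+1\le\kappa\tau$. Dividing by $\kappa\to\infty$ shows that $G_0$ fixes $y+s\chi$ for all finite $s\in[0,\tau]$. So, if $\tau<\infty$, we can repeat the construction at $y'=y+\tau\chi$ and obtain a new velocity $\chi'$.

Second, every class $S$ of $y'$ satisfies
$$\max_{q\in S}\chi'(q)\le\max_{q\in S}\chi(q).\tag{6}$$
To see this, fix $m\in\mathbb N$ and take a large $\kappa$ such that $\kappa\tau$ is an integer. By (5), we have $\|G^m(\kappa y'-m\chi)-\kappa y'\|\le2D$. For large $\kappa$, the map $G$ agrees with $G^{y'}$ during these $m$ steps, so $\|(G^{y'})^m(-m\chi)\|\le2D$. By monotonicity, $(G^{y'})^m(0)\le m\max_S\chi+2D$ on $S$. Dividing by $m\to\infty$ gives (6).

*Step 2: The number of pieces.* Repeating Step 1 yields a piecewise linear curve $y(\cdot)$. View its coordinates as $n$ particles on a line. Their velocities come from a set of size at most $V=n(2nC+1)$. Every piece of finite length ends with a *collision*, at which two particles meet that were apart just before. By (6), at every time and position, the largest outgoing velocity is at most the largest incoming one.

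Consider any system of at most $j\le n$ particles with this property, with these velocities and finitely many pieces, on an open time interval. We show by induction on $j$ that it has fewer than $(V(2n+1))^j$ collision times. This is trivial for $j=0$.

The largest velocity never increases, so we can split time into at most $V$ intervals on which it is constant. On one such interval, subtract this velocity from all particles. Now no particle moves upwards, and some particle rests at a position $a$ during the last piece. Applying (6) backwards through the pieces shows that some particle rests at $a$ during every piece.

By monotonicity, each particle is at $a$ during a single, possibly empty, interval of time. The endpoints of these intervals split time into at most $2n+1$ open intervals. On each of them, a fixed nonempty set of particles stays at $a$, and the others avoid $a$. Deleting the former leaves a smaller system with the same property and the same collisions. This completes the induction.

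The bound applies to every finite initial sequence of pieces. So, $y(\cdot)$ has a bounded number of pieces, and the last one is infinite.

*Step 3: Returning to the orbit.* The curve has speed at most $C$. So, (5) gives
$$\|G^{t'-t}(y(t))-y(t')\|\le D+2C$$
if $t$ is the first integer time in a piece and $t'$ is a later one in the same piece. As $G_0$ fixes $y(t)$, we also have $\|G(y(t))-y(t+1)\|\le2C$ for every $t$. By nonexpansiveness, these errors at most add up. Hence, $x_t=G^t(x)$ satisfies $\|x_t-y(t)\|\le D'$ for all $t$, with a bounded $D'$.

Consider one piece, with velocity $\chi$. Discard the times at which two particles of different velocities are at distance at most $2D'+2C$. Different velocities differ by at least $1/n^2$. So, the discarded times form at most $n^2$ intervals of bounded length, which we cover by single steps.

On each remaining interval, the deviation $e_t=x_t-y(t)$ determines the order of all terms $x_t(r)+a$. Indeed, particles of equal velocity keep their distance, and coordinates of different velocities differ in $x_t$ by more than $2C$, with a fixed sign. Thus, $e_t$ determines for each $q$ a term with $x_{t+1}(q)=x_t(r)+a$. The particles $q$ and $r$ are then within distance $2D'+2C$ at time $t$, so they have the same velocity. It follows that $e_{t+1}$ is a function of $e_t$.

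The deviation takes at most $(n(2D'+1))^n$ values on the piece. So, after a bounded number of steps it is periodic with a bounded period $p$, and then $x_{t+p}=x_t+p\chi$. Each remaining interval therefore consists of at most one stretch and boundedly many single steps. This proves the first claim.

For the second claim, let $\|x\|\le C$. By (4), the orbit stays within distance $(2n+1)C$ of the single line $t\chi$, where $\chi$ is the velocity of $G$. Apply Step 3 to this line. The discarded times form an initial interval of bounded length, so the infinite stretch starts after a bounded number of steps. ∎
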